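# DYNAMIC ROUTING IN LARGE CIRCUIT-SWITCHED NETWORKS: A CUBE-ROOT LAW, SHADOW PRICES AND THE COST OF DECENTRALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much revenue must a circuit-switched network give up to randomness, and how much more if each link sets its price from its own state alone? We study a fixed network with Poisson arrivals, unit-mean exponential holding times, smoothly distributed call worths and a non-degenerate deterministic flow problem. When capacities and arrival rates are multiplied by $N$, the best of all routing and admission controls falls short of the flow bound by $(\Gamma+o(1))N^{1/3}$, where $\Gamma$ is a principal eigenvalue on a cone. If the flow problem saturates every link, cheapest-route control with link-by-link prices achieves the same order. If in addition the links split into disjoint pools and the traffic streams are equally sensitive to price, such prices lose asymptotically at most $L^{1/3}$ times as much as the optimal control, where $L$ is the largest number of pools on a route in use. This factor cannot be improved. With a single pool they attain $\Gamma$, whatever the sensitivities.

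LOSS NETWORK; OPTIMAL CONTROL; RESOURCE POOLING; DECENTRALIZATION

## 1. Introduction

A circuit-switched network is made up of links $k=1,\dots,K$. Link $k$ has $NC_k$ circuits, where $C_k$ and the scale parameter $N$ are positive integers. There are finitely many traffic streams $d$, and stream $d$ may use any route in a finite set $R_d$. A route is a non-empty set of links, and routes of different streams are regarded as distinct.

Calls of stream $d$ form a Poisson process of rate $Nv_d$. Each announces a worth, drawn from a distribution on $[0,\infty)$ which depends on $d$ and has finite mean. A call is either refused or placed on a route with no full link. If placed, it earns its worth and occupies a circuit on every link of the route for an exponential time of mean 1. Arrivals, worths and holding times are independent, and calls in progress are not moved. Let $W_N$ be the greatest long-run rate of return over all non-anticipating controls.

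Kelly [7] proposed that such a network be run by shadow prices: each link carries a price, and a call is judged by its worth less the prices along its route. He derived the prices from the Erlang fixed-point approximation, for routing patterns that vary slowly. Two questions lie behind that work. What can the best control achieve in the stochastic network itself? And how much is sacrificed when decisions rest on local information? For large capacities we answer the first question, and we answer the second for a class of networks that includes both fixed routing and complete pooling.

For a vector $x$ indexed by routes write $x_d=\sum_{r\in R_d}x_r$. Let $NU_d(x)$ be the rate of return from accepting the most valuable fraction $x/v_d$ of stream $d$. The function $U_d$ is continuous, concave and non-decreasing on $[0,v_d]$. The *flow problem* is

$$\bar W=\max\Big\{\sum_dU_d(\lambda_d):\ \lambda\ge0,\ \ \lambda_d\le v_d,\ \ \sum_{r:k\in r}\lambda_r\le C_k\Big\}.\tag{1.1}$$

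Let $\lambda$ be a solution, with multipliers $c_k\ge0$ for the links. Call route $r$ *used* if $\lambda_r>0$, and call link $k$ *saturated* if its constraint is tight. Let $J$ be the set of saturated links and $a_r\in\{0,1\}^J$ the incidence vector of route $r$. We regard $c$ as a vector in $\mathbb R^J$. Throughout the paper we assume that $\lambda$ and $c$ can be chosen to satisfy two conditions.

**(A)** *Smoothness.* For each $d$ we have $0<\lambda_d<v_d$, and $U_d$ is twice continuously differentiable near $\lambda_d$ with $U_d''(\lambda_d)<0$.

Put $p_d=U_d'(\lambda_d)>0$ and $\sigma_d=-\lambda_dU_d''(\lambda_d)$. Thus $p_d$ is the marginal worth of stream $d$. The hazard rate of the worth distribution at $p_d$ is $1/\sigma_d$, and this measures sensitivity to price. For $r\in R_d$ the deficit $s_r=a_r\cdot c-p_d$ is non-negative, and it vanishes on used routes.

**(B)** *Non-degeneracy.* Saturated links have $c_k>0$, unused routes have $s_r>0$, and the vectors $a_r$ of the used routes span $\mathbb R^J$.

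Our results are expressed in terms of the space

$$\Pi=\{\theta\in\mathbb R^J:\ a_r\cdot\theta=a_{r'}\cdot\theta\text{ whenever }r,r'\text{ are used routes of one stream}\},$$

which contains $c$. Let $P$ be the orthogonal projection onto $\Pi$, and let $\Omega=P(0,\infty)^J$, an open convex cone in $\Pi$. The vector $b_d=Pa_r$ is the same for all used $r\in R_d$. Write $\partial_d=b_d\cdot\nabla$, and define quadratic forms on $\Pi$ by

$$S(\theta)=\sum_d\lambda_d(b_d\cdot\theta)^2,\qquad Q(\theta)=\sum_d\frac{\lambda_d}{\sigma_d}(b_d\cdot\theta)^2.$$

Both are positive definite, by (B). Set

$$\mathcal HV(y)=c\cdot y+\sum_d\lambda_d\partial_d^2V(y)-\tfrac12Q(\nabla V(y)),\qquad \Gamma=\sup_{V\in C^\infty(\Omega)}\ \inf_{y\in\Omega}\mathcal HV(y).\tag{1.2}$$

In Section 3 we prove that, under (A) and (B),

$$W_N=N\bar W-\Gamma N^{1/3}+o(N^{1/3}),\qquad 0<\Gamma<\infty.\tag{1.3}$$

No restriction is placed on the topology or on the information available to the control. Section 4 shows that the optimal acceptance thresholds are sums of link prices, up to an error $o(N^{-1/3})$ in probability. It also shows that when the $\sigma_d$ are equal $\Gamma$ is the lowest eigenvalue of a Schrödinger operator on $\Omega$.

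These link prices depend on the state of the whole network. Call a control *local* if it has the following form. Each link posts a price in $[0,\infty]$ which depends only on its own number of free circuits. A call is offered to a route of least total price, and is accepted if that route has no full link and the call's worth exceeds the price. The price functions may be designed using $N$ and the parameters of the network.

Say that the links *split into pools* $J_1,\dots,J_I$ if these sets partition $J$ and $\Pi$ is spanned by $c^1,\dots,c^I$, where $c^i$ agrees with $c$ on $J_i$ and vanishes elsewhere. If each stream has one used route then every saturated link is a pool. If there is so much choice of route that $\Pi$ is a line then there is a single pool. Intermediate cases arise when alternative routes differ by the exchange of one link for another. Let $L$ be the largest number of pools met by a used route; it is at most the length of the longest route. Put

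$$\Gamma_0=\zeta\sum_{i=1}^I\Big(\frac{2S(c^i)^2}{Q(c^i)}\Big)^{1/3},\tag{1.4}$$

where $-\zeta=-2.338\ldots$ is the first zero of the Airy function $\mathrm{Ai}$.

In Section 5 we suppose that every link is saturated, and construct local controls which fall short of $N\bar W$ by $O(N^{1/3})$. Suppose also that the links split into pools, and that either there is one pool or the $\sigma_d$ are equal. Then the shortfall can be made $(\Gamma_0+o(1))N^{1/3}$, and

$$\Gamma\le\Gamma_0\le L^{1/3}\,\Gamma.\tag{1.5}$$

In this setting decentralization costs nothing, to leading order, when there is one pool. When routes have at most two links it increases the shortfall by at most 26 per cent, however many links there are. A variant covers unequal $\sigma_d$. In Section 6 we exhibit networks in which no local control improves on $\Gamma_0$ and $\Gamma_0/\Gamma$ is arbitrarily close to $L^{1/3}$.

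The limits of these results should be noted. The network is fixed as $N\to\infty$, and we do not claim that the error terms are uniform in $K$. When the links do not split into pools we obtain the optimal order for local control, but not its constant. Condition (A) excludes the case of finitely many worths, where the shortfall can be logarithmic [21].

There is a long history of state-dependent prices in loss networks. Ott and Krishnan [14] introduced routing by sums of occupancy-dependent link costs, and Key [9] studied optimal control and trunk reservation. That $W_N/N\to\bar W$, with static prices sufficient, is known from Paschalidis and Tsitsiklis [16], Paschalidis and Liu [15], and Lin and Shroff [13]. The cube-root scale was found for a single queue by Kim and Randhawa [10], through a one-dimensional drift control problem (compare [1]), and for matching queues by Varma et al. [20].

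Closest to this paper is the work of Balseiro, Ma and Zhang [2]. For a single link with general holding times and smooth demand, they show that static prices lose order $N^{1/2}$, and that the best occupancy-dependent prices lose order $N^{1/3}$ up to logarithmic factors. They also give extensions to several resources and classes. To our knowledge neither the optimal constant for a network, with or without routing, nor the constant-factor cost of local control has been determined before.

Several of our tools are borrowed. The reduction to $\Pi$ is the workload reduction of heavy-traffic theory ([5], [8]). That separable rules can bring about pooling is familiar from Stolyar [19], and our use of stationary drift identities follows Eryilmaz and Srikant [4]. Constants of the form (1.2) appear in [3] and [12]. The smoothing of Bellman inequalities is a device used by Krylov [11].

## 2. The loss of a control

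Put $\varepsilon=N^{-1/3}$ and $\kappa_d=\sigma_d/\lambda_d$. Let $n_r$ be the number of calls on route $r$, and $m_k$ the number of free circuits on link $k$. An action in state $n$ is a vector $x\ge0$ with $x_d\le v_d$, and with $x_r=0$ if $r$ contains a full link. It earns at rate $N\sum_dU_d(x_d)$ and has generator

$$\mathcal Gf(n)=\sum_r\big\{Nx_r[f(n+e_r)-f(n)]+n_r[f(n-e_r)-f(n)]\big\}.$$

Under a stationary control $x=x(n)$ the empty state can be reached from every state. There is therefore a unique stationary distribution. We write $E$ for expectation under it, so that $E\mathcal Gf=0$ for every $f$.

Define

$$u=\varepsilon\,(m_k,\ k\in J),\qquad y=Pu,\qquad \xi_d=(x_d-\lambda_d)/\varepsilon.$$

Then $y\in\bar\Omega=P[0,\infty)^J$ and $c\cdot y=c\cdot u$. The sets $\{y\in\bar\Omega:c\cdot y\le T\}$ are compact, and

$$\sum_r\frac{n_r}Na_r=\sum_r\lambda_ra_r-\varepsilon^2u.\tag{2.1}$$

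The *loss* of the control is $\Lambda=\varepsilon N\{\bar W-E\sum_dU_d(x_d)\}$, and the optimal loss is $\Lambda_N^*=\varepsilon(N\bar W-W_N)$. Let

$$D_d(x)=U_d(\lambda_d)+p_d(x-\lambda_d)-U_d(x),$$

$$q(n,x)=c\cdot y+\varepsilon\sum_rs_rn_r+\varepsilon^{-2}\sum_dD_d(x_d).$$

By (A) and concavity, $D_d(x)$ is at least a positive multiple of $(x-\lambda_d)^2$ on $[0,v_d]$. In particular every term of $q$ is non-negative.

**Lemma 2.1.** (i) Every stationary control has $\Lambda=Eq$.

(ii) Some stationary control has loss $\Lambda_N^*$. There is a function $h$, with $\max|h|=O(N^2)$, such that for every state and action

$$\Lambda_N^*\le q(n,x)+\varepsilon\,\mathcal Gh(n).\tag{2.2}$$

*Proof.* Let $f(n)=\sum_dp_dn_d$. Taking the scalar product of (2.1) with $c$ gives $c\cdot y+\varepsilon\sum_rs_rn_r=\varepsilon\sum_dp_d(N\lambda_d-n_d)$. Hence

$$q=\varepsilon\Big\{N\bar W-N\sum_dU_d(x_d)+\mathcal Gf\Big\},$$

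which proves (i).

Let $H^\alpha(n)$ be the optimal return discounted at rate $\alpha$. An empty network can imitate any other by simulating fictitious calls, so $H^\alpha(n)\le H^\alpha(0)$. From any state we can refuse calls until the network is empty, which takes mean time $O(N)$. Since $\alpha H^\alpha(0)=O(N)$, this gives $H^\alpha(n)\ge H^\alpha(0)-O(N^2)$, uniformly in $\alpha$.

Let $H$ be a limit point of $H^\alpha-H^\alpha(0)$ as $\alpha\downarrow0$. The vanishing-discount argument [17] shows that

$$W_N=\max_x\Big\{N\sum_dU_d(x_d)+\mathcal GH(n)\Big\}$$

for all $n$, and that maximizing actions form an optimal control. Take $h=-H-f$. ∎

Call $V$ *regular* if it is smooth on a neighbourhood of $\bar\Omega$ in $\Pi$ and its derivatives of orders one, two and three are bounded on $\bar\Omega$.

**Lemma 2.2.** Let $V$ be regular. Along any sequence of stationary controls with $N\to\infty$ and $\Lambda=O(1)$,

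$$E\sum_d\big\{\lambda_d\partial_d^2V(y)-\xi_d\,\partial_dV(y)\big\}\to0.$$

*Proof.* Lemma 2.1(i) gives $E|u|=O(1)$ and $E\xi_d^2=O(1)$. For unused $r$ it also gives $Ex_r=En_r/N=O(\varepsilon^2)$. The function $f=(n_d/N-\lambda_d)^2$ satisfies

$$\mathcal Gf=2(x_d-n_d/N)(n_d/N-\lambda_d)+O(1/N)\le(x_d-\lambda_d)^2-f+O(1/N).$$

Thus both $x_d$ and $n_d/N$ converge to $\lambda_d$ in mean square.

An arrival on route $r$ moves $y$ by $-\varepsilon Pa_r$, and a departure moves it by $\varepsilon Pa_r$. By Taylor's theorem on the convex set $\bar\Omega$, and (2.1),

$$\varepsilon\,\mathcal G[V(y)]=-\sum_r\frac{x_r-\lambda_r}{\varepsilon}\,Pa_r\cdot\nabla V-\varepsilon u\cdot\nabla V+\frac12\sum_r\Big(x_r+\frac{n_r}N\Big)(Pa_r\cdot\nabla)^2V+O(\varepsilon).$$

For used $r\in R_d$ we have $Pa_r=b_d$. For unused $r\in R_d$, replacing $Pa_r$ by $b_d$ alters the expectation by $O(\varepsilon)$. The result follows on taking expectations. ∎

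**Lemma 2.3.** Under the hypotheses of Lemma 2.2,

$$\Lambda\ge E\,\mathcal HV(y)+\frac12\sum_d\kappa_d\,E\min\big\{(\xi_d-\partial_dV(y)/\kappa_d)^2,\,1\big\}-o(1).$$

*Proof.* The function $\xi\mapsto\varepsilon^{-2}D_d(\lambda_d+\varepsilon\xi)-t\xi$ is convex. It converges to $\frac12\kappa_d(\xi-t/\kappa_d)^2-t^2/(2\kappa_d)$, uniformly for bounded $\xi$ and $t$. Use this convergence on $|\xi-t/\kappa_d|\le1$, and convexity outside that interval, to obtain

$$\varepsilon^{-2}D_d(x_d)\ge t\xi_d-\frac{t^2}{2\kappa_d}+\frac{\kappa_d}2\min\{(\xi_d-t/\kappa_d)^2,1\}-o(1),$$

uniformly over all actions and bounded $t$. Put $t=\partial_dV(y)$, sum over $d$, and apply Lemmas 2.1(i) and 2.2. ∎

## 3. Main result for centralized control

We begin by recording the one-dimensional solution. For positive numbers $S$ and $Q$, let $\ell=(2S^2/Q)^{1/3}$. Since $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$, the function $V(t)=-(2S/Q)\log\mathrm{Ai}(t/\ell-\zeta)$ satisfies

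$$t+SV''(t)-\tfrac12QV'(t)^2=\zeta\ell,\qquad t>0.\tag{3.1}$$

Taking $t=c\cdot y$, $S=S(c)$ and $Q=Q(c)$ shows that $\Gamma>0$.

The functions allowed in (1.2) may be singular at the boundary and at infinity. The next lemma removes both singularities.

**Lemma 3.1.** If $\gamma<\Gamma$, there is a regular $V$ with $\mathcal HV\ge\gamma$ on $\bar\Omega$.

*Proof.* Choose $V_0$ with $\inf_\Omega\mathcal HV_0>\gamma$, and let $V_1(y)=V_0(y+y_0)$ for a small $y_0\in\Omega$. Since $\bar\Omega+y_0\subset\Omega$, the function $V_1$ is smooth near $\bar\Omega$. It satisfies $\mathcal HV_1\ge\gamma_1$ on $\bar\Omega$ for some $\gamma_1>\gamma$.

Choose $\nu>0$ with $2\nu S\le Q$. Let $f(t)=-\nu^{-1}\log(e^{-\nu t}+\delta)$, so that $0<f'<1$ and $f''=-\nu f'(1-f')$. The function $V_2=f(V_1)$ is bounded above, and

$$\mathcal HV_2=f'\,\mathcal HV_1+(1-f')\,c\cdot y+f'(1-f')\big(\tfrac12Q-\nu S\big)(\nabla V_1)\ge f'\gamma_1+(1-f')\,c\cdot y.$$

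This is at least $\gamma$ where $c\cdot y\ge\gamma$. On the compact set where $c\cdot y\le\gamma$ we have $f'(V_1)\to1$ uniformly as $\delta\to0$. So $\mathcal HV_2\ge\gamma$ on $\bar\Omega$ for small $\delta>0$.

Let $V_3(y)=c\cdot y-T$. Then $\mathcal HV_3\ge\gamma$ outside a compact subset of $\bar\Omega$ which does not depend on $T$. Choose $T$ so that $V_3<V_2-1$ on that subset. Let $\phi$ be smooth and convex with $\phi(t)=\max(t,0)$ for $|t|\ge1$, and put $V=V_3+\phi(V_2-V_3)$. By the convexity of $\phi$ and of $Q$,

$$\mathcal HV\ge\phi'\,\mathcal HV_2+(1-\phi')\,\mathcal HV_3\ge\gamma.$$

Finally $V=V_3$ when $c\cdot y$ is large, so $V$ is regular. ∎

Lemmas 2.3 and 3.1 will bound the loss from below. For the opposite bound we show that the function $h$ of Lemma 2.1 yields, in the limit, a competitor in (1.2).

For the rest of this section $r$ ranges over the set $R^+$ of used routes, and we consider only states and actions that vanish on the other routes. Let $A$ be the matrix with columns $a_r$, $r\in R^+$. Put $z=\varepsilon(N\lambda-n)$, so that $u=Az$, and let $Z=\{z:Az\in(0,\infty)^J\}$. For $z$ in a compact subset of $Z$ and $N$ large, $n$ is a state in which no link is full. Define

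$$g_r(n)=\frac{h(n)-h(n+e_r)}{\varepsilon}=O(\varepsilon^{-7}),\qquad \langle f\rangle=\varepsilon^{|R^+|}\sum_nf(n).$$

The action $x_r=(n_r+1)/N+\varepsilon w_r$ is available when $\varepsilon|w|$ is small, and $w$ may depend on $n$. For this action $\xi_d=w_d+O(\varepsilon)$, and

$$\varepsilon\,\mathcal Gh(n)=\sum_r\big\{\varepsilon^2[n_rg_r(n-e_r)-(n_r+1)g_r(n)]-w_rg_r(n)\big\}.$$

Multiply (2.2) by $\varphi(z)$, where $0\le\varphi\in C_c^\infty(Z)$, and sum by parts. This gives

$$\Lambda_N^*\langle\varphi\rangle+\sum_r\big\langle(w_r\varphi+\varphi_r)g_r\big\rangle\le\Big\langle\varphi\,\Big\{c\cdot Az+\varepsilon^{-2}\sum_dD_d(x_d)\Big\}\Big\rangle,\tag{3.2}$$

where

$$\varphi_r=\frac{n_r+1}N\cdot\frac{\varphi(z)-\varphi(z-\varepsilon e_r)}\varepsilon=\lambda_r\frac{\partial\varphi}{\partial z_r}+O(\varepsilon).$$

**Lemma 3.2.** Let $\chi\in C_c^\infty(Z)$ with $0\le\chi\le1$. Then

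$$\limsup_{N\to\infty}\Big\{\Lambda_N^*\langle\chi^{16}\rangle+\sum_r\langle\chi^{15}|g_r|\rangle\Big\}<\infty,$$

and one bound serves for all translates of $\chi$ by elements of $\ker A$.

*Proof.* Take $\varphi=\chi^{16}$. For large $N$ we have $|\varphi_r|\le B(\chi+\varepsilon)^{15}$, where $B$ depends only on $\lambda$ and on the Lipschitz constant of $\chi$.

Where $\chi\ge\varepsilon^{1/2}$, choose $w_r=(2B+1)\,\mathrm{sgn}(g_r)/\chi$. Then $\varepsilon|w|\to0$ uniformly, and for large $N$

$$(w_r\varphi+\varphi_r)g_r\ge\chi^{15}|g_r|.$$

Where $\chi<\varepsilon^{1/2}$, choose $w=0$. There both $|\varphi_rg_r|$ and $\chi^{15}|g_r|$ are $O(\varepsilon^{15/2-7})=o(1)$.

By (A), $\varepsilon^{-2}D_d(x_d)$ is at most a constant multiple of $1+|w|^2$, and $\varphi|w|^2$ is bounded. Hence the right-hand side of (3.2) is bounded. None of these bounds is affected, in the limit, by a translation which preserves $Az$. ∎

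**Theorem 3.3.** Under (A) and (B), $0<\Gamma<\infty$ and $W_N=N\bar W-\Gamma N^{1/3}+o(N^{1/3})$.

*Proof.* By Lemma 3.2, $\gamma=\limsup\Lambda_N^*$ is finite. Applied to optimal controls, Lemmas 2.3 and 3.1 give $\liminf\Lambda_N^*\ge\Gamma$. It remains to prove that $\gamma\le\Gamma$.

Choose a subsequence along which $\Lambda_N^*\to\gamma$. By Lemma 3.2 we may suppose that the signed measures $\varphi\mapsto\langle\varphi g_r\rangle$ converge vaguely on $Z$, to limits $G_r$. The second difference $g_r(n)-g_r(n+e_{r'})$ is symmetric in $r$ and $r'$. Hence, as distributions,

$$\partial G_r/\partial z_{r'}=\partial G_{r'}/\partial z_r.\tag{3.3}$$

Passing to the limit in (3.2) with $w$ constant, we find that for every $w\in\mathbb R^{R^+}$, again as distributions,

$$\gamma\le c\cdot Az+\frac12\sum_d\kappa_dw_d^2+\sum_r\Big(\lambda_r\frac{\partial G_r}{\partial z_r}-w_rG_r\Big).\tag{3.4}$$

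Relations (3.3) and (3.4) are preserved by translation along $\ker A$, by averaging and by vague limits. Average the translates of $G$ over larger and larger balls in $\ker A$. By the uniformity in Lemma 3.2 these averages have a vague limit point, and it is invariant under $\ker A$. So we may assume that $G$ is invariant.

Next fix $\delta>0$, and let $\rho$ be a smooth probability density with compact support in $\{z\in Z:c\cdot Az<\delta\}$. Replace $G$ by the function $z\mapsto\int\rho(z'-z)\,G(dz')$, which is defined on $Z$ because $Z+Z\subset Z$. Now $G$ is smooth and invariant under $\ker A$. It satisfies (3.3) and (3.4) pointwise, with $\gamma-\delta$ in place of $\gamma$.

Let $r,r'$ belong to one stream. Adding a multiple of $e_r-e_{r'}$ to $w$ leaves every $w_d$ unchanged, so (3.4) forces $G_r=G_{r'}$. By (3.3), $G$ is the gradient of a function on the convex set $Z$. The Hessian of this function annihilates $\ker A$ and, being symmetric, all such vectors $e_r-e_{r'}$. Together these span $\ker PA$. The function is therefore the sum of a linear function and a function of $PAz$. Since $PAZ=\Omega$ by (B), there are $V\in C^\infty(\Omega)$ and constants $l_d$ with

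$$G_r(z)=\partial_dV(PAz)+l_d,\qquad r\in R_d\cap R^+.$$

By moving a linear function into $V$ we may arrange that $\sum_dl_db_d/\kappa_d=0$. Minimizing (3.4) over $w$ then gives, for all $y\in\Omega$,

$$\gamma-\delta\le c\cdot y+\sum_d\lambda_d\partial_d^2V-\sum_d\frac{(\partial_dV+l_d)^2}{2\kappa_d}=\mathcal HV(y)-\sum_d\frac{l_d^2}{2\kappa_d}.$$

Hence $\Gamma\ge\gamma-\delta$, and $\delta$ was arbitrary. ∎

## 4. Discussion

The exponent in Theorem 3.3 has a simple informal explanation. To hold the number of free circuits near $m$, and away from zero, the accepted traffic must be varied by a proportion of order $1/m$. This costs order $N/m^2$, while the free circuits cost order $m$. The two balance when $m$ is of order $N^{1/3}$. Moving traffic between the used routes of a stream costs nothing, which is why only the projection $y$ matters.

Kelly [7, Section 3] observed that exact implied costs need not add over the links of a route. Under optimal control, additivity holds both at leading order and on the scale $\varepsilon$ on which the thresholds fluctuate.

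**Corollary 4.1.** Assume (A) and (B), and consider stationary controls with $\Lambda\to\Gamma$. For each $\delta>0$ there is a regular $V$ such that the link prices $\hat c=c-\varepsilon\nabla V(y)$ have the following property. For large $N$, with stationary probability at least $1-\delta$, the acceptance thresholds satisfy

$$|U_d'(x_d)-a_r\cdot\hat c|\le\delta\varepsilon\qquad\text{for all }d\text{ and all used }r\in R_d.$$

*Proof.* Take $V$ from Lemma 3.1. By Lemma 2.3 we can make $\kappa_d\xi_d-\partial_dV(y)$ as small as we please in probability, for large $N$, by taking $\gamma$ close to $\Gamma$. For bounded $\xi_d$ we have $U_d'(x_d)=p_d-\varepsilon\kappa_d\xi_d+o(\varepsilon)$, while $a_r\cdot\hat c=p_d-\varepsilon\,\partial_dV(y)$. ∎

When $Q$ is a multiple of $S$, as it is if the $\sigma_d$ are equal or $\Pi$ is a line, a logarithmic transformation makes (1.2) linear (compare Holland [6]).

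**Lemma 4.2.** If $Q=\beta S$ for a scalar $\beta$, then

$$\Gamma=\inf\Big\{\int_\Omega\big[2\beta^{-1}S(\nabla\psi)+(c\cdot y)\psi^2\big]\,dy:\ \psi\in C_c^\infty(\Omega),\ \int_\Omega\psi^2dy=1\Big\}.\tag{4.1}$$

*Proof.* Suppose $\mathcal HV\ge\gamma$. Multiply by $\psi^2$, integrate by parts, and use

$$-2\psi\,\partial_d\psi\,\partial_dV\le\tfrac12\beta\psi^2(\partial_dV)^2+2\beta^{-1}(\partial_d\psi)^2.$$

This shows that $\gamma$ is at most the infimum in (4.1).

Conversely, $c\cdot y\to\infty$ as $|y|\to\infty$ in $\Omega$. The infimum is therefore the lowest Dirichlet eigenvalue of $-2\beta^{-1}\sum_d\lambda_d\partial_d^2+c\cdot y$, and it has a smooth positive eigenfunction $\psi$. For $V=-2\beta^{-1}\log\psi$, the function $\mathcal HV$ is constant and equal to this eigenvalue. ∎

When the links split into pools we use the coordinates $t_i=c^i\cdot y=c^i\cdot u$. In these coordinates $\Omega=(0,\infty)^I$ and $c\cdot y=\sum_it_i$.

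**Lemma 4.3.** If the links split into pools then $\Gamma_0\le L^{1/3}\Gamma$.

*Proof.* Let $V=\sum_iV_i(t_i)$. For each $d$, at most $L$ of the numbers $b_d\cdot c^i$ are non-zero. By the Cauchy–Schwarz inequality $Q(\nabla V)\le L\sum_iQ(c^i)V_i'^2$, and so

$$\mathcal HV\ge\sum_i\big\{t_i+S(c^i)V_i''-\tfrac12LQ(c^i)V_i'^2\big\}.$$

By (3.1) the $V_i$ can be chosen to make the right-hand side equal to $L^{-1/3}\Gamma_0$. ∎

## 5. A decentralized routing scheme

Throughout this section every link is saturated. A *profile of strength* $\alpha>0$ is a smooth, strictly decreasing function $\Theta$ on $(0,\infty)$ such that

- $s\Theta(s)\to\alpha$ and $s^2\Theta'(s)\to-\alpha$ as $s\to0$;
- $\Theta(s)\to-\infty$ and $\Theta'(s)$ remains bounded as $s\to\infty$.

Give each link a profile $\Theta_k$. Let $\theta_k(\cdot)$ be its truncation to the range $[-\varepsilon^{-1/2}/K,\ \varepsilon^{-1/2}]$, with $\theta_k(0)=\varepsilon^{-1/2}$. When link $k$ has $m_k$ free circuits it posts the price

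$$c_k+\varepsilon\,\theta_k(\varepsilon m_k).\tag{5.1}$$

Write $\theta$ for the vector $(\theta_k(u_k))$, and $\theta_d^*$ for the minimum of $a_r\cdot\theta$ over used $r\in R_d$. For large $N$ the prices are positive and every cheapest route is a used route. The least price for stream $d$ is then $p_d+\varepsilon\theta_d^*$. Ties are broken in a fixed order.

It is useful to allow each stream a fixed *gain* $\tau_d>0$. A call is offered to its cheapest route, and is accepted if the route has no full link and its worth exceeds $p_d+\tau_d\varepsilon\theta_d^*$. With $\tau_d\equiv1$ this is a local control in the sense of Section 1. Other gains require no further information about the state. The quantity

$$Y=\sum_d\sum_{r\in R_d}\lambda_r(a_r\cdot\theta-\theta_d^*)$$

is non-negative, and it vanishes exactly when $\theta\in\Pi$.

**Lemma 5.1.** There is an $\alpha_0$, depending only on the network and the gains, such that if all strengths are at least $\alpha_0$ then, as $N\to\infty$,

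$$E(|\theta|^6+|u|^2)=O(1),\qquad EY=O(\varepsilon),\qquad E(\xi_d+\tau_d\theta_d^*/\kappa_d)^2\to0,$$

and

$$\Lambda=E\Big\{c\cdot u+\sum_d\frac{(\tau_d\theta_d^*)^2}{2\kappa_d}\Big\}+o(1).\tag{5.2}$$

*Proof.* Below, $B_1$ and $B_2$ are positive constants depending only on the network and the gains. Terms $O(1)$, and the meaning of 'large $N$', may also depend on the profiles. Let $\alpha$ be the least strength, let $0<\eta\le1$, and put

$$\Phi=-\sum_k\int_1^{u_k}\theta_k(s)\,ds,\qquad F=e^{\eta\Phi}.$$

Each profile satisfies $|\Theta_k'|\le2\Theta_k^2/\alpha+O(1)$, and so does its truncation, almost everywhere. In particular $\theta_k$ changes by $O(1)$ over a distance $\varepsilon$. It follows that an arrival on route $r$ changes $\Phi$ by $\varepsilon a_r\cdot\theta$, and a departure by $-\varepsilon a_r\cdot\theta$, each with an error of at most $\varepsilon^2(4|\theta|^2/\alpha+O(1))$. These changes tend to zero uniformly, and the total transition rate is at most a constant times $N$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain

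$$\frac{\varepsilon\,\mathcal GF}{\eta F}\le\frac1\varepsilon\sum_r\Big(x_r-\frac{n_r}N\Big)a_r\cdot\theta+B_1(\eta+\alpha^{-1})|\theta|^2+O(1).\tag{5.3}$$

Let $N(\lambda_d+\varepsilon\hat\xi_d)$ be the arrival rate of those calls of stream $d$ whose worth exceeds the threshold. Since $\varepsilon\theta\to0$ uniformly, (A) gives

$$\hat\xi_d=-(1+o(1))\,\tau_d\theta_d^*/\kappa_d\tag{5.4}$$

uniformly over states. We have $\xi_d=\hat\xi_d$ unless the chosen route contains a full link. In that case $x_d=0$, and $\theta_d^*\ge0$ by the choice of truncation levels. In both cases

$$\sum_{r\in R_d}x_r\,a_r\cdot\theta\le(\lambda_d+\varepsilon\hat\xi_d)\theta_d^*.$$

By (2.1), the first term on the right of (5.3) is therefore at most

$$\sum_d\hat\xi_d\theta_d^*-Y/\varepsilon+\varepsilon\,u\cdot\theta.\tag{5.5}$$

Here $u\cdot\theta$ is bounded above. Also $Y=O(\varepsilon^{-1/2})$, so $Y/(2\varepsilon)\ge Y^2$ for large $N$. For used $r\in R_d$, the number $a_r\cdot\theta$ lies between $\theta_d^*$ and $\theta_d^*+Y/\lambda_r$. Thus, by (B), $|\theta|^2$ is at most a constant times $Y^2+\sum_d(\theta_d^*)^2$. With (5.4), this shows that (5.5) is at most $-3B_2|\theta|^2-Y/(2\varepsilon)+O(1)$.

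Choose $\eta=\min(1,B_2/B_1)$ and $\alpha_0=7/\eta$. Then, for some $B>0$ independent of $N$,

$$\varepsilon\,\mathcal GF\le\eta F\big\{B-B_2|\theta|^2-Y/(2\varepsilon)\big\}.$$

Since $E\mathcal GF=0$,

$$E\big[F\{1+Y/(2\varepsilon)\}\big]\le E\big[F\{B+1-B_2|\theta|^2\}\big]=O(1).$$

The last step holds because, for large $N$, the condition $B_2|\theta|^2\le B+1$ confines $u$ to a fixed compact subset of $(0,\infty)^K$.

Each summand of $\Phi$ is bounded below, uniformly in $N$. The $k$th is at least $(6/\eta)\log\theta_k-O(1)$ for small $u_k$, since $\alpha>6/\eta$. For large $u_k$ it is at least $u_k-O(1)$, and there $|\theta_k|=O(u_k)$. Hence $F$ is at least a positive constant times $1+|\theta|^6+|u|^2$. This proves the first two assertions.

A full link has $\theta_k^6=\varepsilon^{-3}$, so the probability that some link is full is $O(\varepsilon^3)$. This event contributes $O(\varepsilon)$ to $E\xi_d^2$ and to $\varepsilon^{-2}ED_d(x_d)$. Unused routes are empty in equilibrium. The remaining assertions now follow from (5.4), (A) and Lemma 2.1(i). ∎

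**Theorem 5.2.** Assume (A) and (B), and that every link is saturated.

(i) There are local controls with $\Lambda=O(1)$.

(ii) Suppose that the links split into pools, and that either there is one pool or the $\sigma_d$ are equal. Then there are local controls with $\Lambda\to\Gamma_0$, and $\Gamma\le\Gamma_0\le L^{1/3}\Gamma$. In particular, with one pool these controls attain

$$\Gamma=\zeta\,\bigg\{\frac{2\big(\sum_d\lambda_dp_d^2\big)^2}{\sum_d\lambda_dp_d^2/\sigma_d}\bigg\}^{1/3}.$$

(iii) Suppose that the links split into pools, and let $\omega=\max_d\sigma_d/\min_d\sigma_d$. Then there are controls of the form (5.1), with gains $\tau_d=\sigma_d$, for which

$$\limsup\Lambda\le\Big\{L\,\frac{(1+\omega)^2}{4\omega}\Big\}^{1/3}\,\Gamma.$$

*Proof.* Part (i) follows from Lemma 5.1. For (ii) take $\tau_d=1$, and for (iii) take $\tau_d=\sigma_d$. In either case there is a $\beta>0$ such that

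$$\sum_d\frac{\tau_d}{\kappa_d}\,b_db_d^{\mathrm T}=\beta\sum_d\lambda_d\,b_db_d^{\mathrm T}.\tag{5.6}$$

Put $M_i=\beta^{-2}\sum_d\tau_d^2(b_d\cdot c^i)^2/\kappa_d$ and $\ell_i=(2M_i)^{1/3}$. For $\delta>0$ and a positive integer $j$, define

$$\psi_i(t)\propto\mathrm{Ai}(t/\ell_i-\zeta)\Big(\frac t{t+\delta}\Big)^j,\qquad\int_0^\infty\psi_i^2\,dt=1.$$

With $\bar c_i=\sum_{k\in J_i}c_k$, give link $k\in J_i$ the function

$$\Theta_k(s)=\frac{2c_k}\beta\,(\log\psi_i)'(\bar c_is).$$

The Hadamard product for $\mathrm{Ai}$ gives $(\log\mathrm{Ai})''(x)=-\sum(x-x_l)^{-2}$, summed over the zeros $x_l\le-\zeta$. Also $(\log\mathrm{Ai})'(x)\sim-x^{1/2}$ as $x\to\infty$. So $\Theta_k$ is a profile, of strength $2c_k(j+1)/(\beta\bar c_i)$. Fix $j$, independently of $\delta$, so that all strengths are at least $\alpha_0$.

By Lemma 5.1 the laws of $u$ are tight in $(0,\infty)^K$, and under any limit law the vector $\Theta=(\Theta_k(u_k))$ lies in $\Pi$ almost surely. Since $(\log\psi_i)'$ is strictly decreasing, this forces $u_k=t_i/\bar c_i$ for all $k\in J_i$. Hence

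$$\Theta=2\beta^{-1}\nabla\log\Psi(y),\qquad\Psi=\prod_i\psi_i(t_i).$$

Let $\pi$ be the corresponding limit law of $y$. By Lemmas 2.2 and 5.1, and (5.6),

$$\int\Psi^{-2}\sum_d\lambda_d\,\partial_d(\Psi^2\partial_dV)\,d\pi=0\qquad\text{for all }V\in C_c^\infty(\Omega).$$

By elliptic regularity $\pi$ has a density $f\Psi^2$, where $f\ge0$ is smooth and satisfies $\sum_d\lambda_d\partial_d(\Psi^2\partial_df)=0$. Multiply this equation by $\chi^2/(1+f)$, with $\chi\in C_c^\infty(\Omega)$, and integrate by parts. The Cauchy–Schwarz inequality gives

$$\int\chi^2\,S(\nabla\log(1+f))\,\Psi^2\le4\int S(\nabla\chi)\,\Psi^2.$$

Take $\chi$ to be a product of cut-offs in the $t_i$, each equal to 1 on $[2/T,T]$ and supported in $[1/T,T+1]$, with slopes $O(T)$ and $O(1)$ at the two ends. Since $\psi_i(t)=O(t)$ at zero, the right-hand side tends to 0 as $T\to\infty$. So $f$ is constant. Under $\pi$ the $t_i$ are therefore independent, with densities $\psi_i^2$.

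The moment bounds of Lemma 5.1 allow us to pass to the limit in (5.2). Cross terms between pools vanish, because $\int\psi_i\psi_i'=0$. We obtain

$$\Lambda\to\sum_i\int_0^\infty\big(t\psi_i^2+2M_i\psi_i'^2\big)\,dt.$$

Now let $\delta\to0$. The derivative of $(t/(t+\delta))^j$ is at most $j/t$ and tends to zero pointwise, and $\mathrm{Ai}(t/\ell_i-\zeta)/t$ is square integrable. By dominated convergence and Airy's equation, the $i$th integral tends to $\zeta\ell_i$. If $\delta$ decreases sufficiently slowly with $N$, we therefore have $\Lambda\to\zeta\sum_i(2M_i)^{1/3}$.

In case (ii), $Q=\beta S$ and $M_i=S(c^i)^2/Q(c^i)$, so the limit is $\Gamma_0$. The inequalities follow from Theorem 3.3 and Lemma 4.3. With one pool, $L=1$ and $b_d\cdot c=p_d$.

In case (iii), $\beta=1$ and $M_i=\sum_d\lambda_d\sigma_d(b_d\cdot c^i)^2$. Kantorovich's inequality gives

$$M_i\,Q(c^i)\le\frac{(1+\omega)^2}{4\omega}\,S(c^i)^2,$$

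and Lemma 4.3 completes the proof. ∎

*Remarks.* In parts (ii) and (iii) the links of a pool never exchange information, yet they come to act as a single resource. Calls seeking the cheapest route keep their prices in proportion. Distinct pools become independent in the limit even when they share most of their traffic, so an independence property of the kind assumed in [7] here emerges from the control. The allowance for unequal sensitivities in (iii) is mild: when $\omega=4$ the extra factor is about 1.16.

## 6. The cost of decentralization

Theorem 5.2 leaves open the possibility that other price functions, perhaps irregular ones, do better. We now rule this out for a class of networks large enough to show that the factor $L^{1/3}$ is exact.

Suppose that each stream has one route, that each link is by itself the route of some stream, and that all worths are exponential with the same mean $\sigma$. Then

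$$U_d(x)=\sigma x\{1+\log(v_d/x)\},\qquad\sigma_d=\sigma.$$

Assume (A). Each $c_k$ equals the marginal worth of a single-link stream, and so is positive. Consequently every link is saturated, (B) holds, each link is a pool, and

$$\Gamma_0=\zeta\sum_k(2\sigma c_k^2C_k)^{1/3}.$$

**Theorem 6.1.** For these networks, the infimum of $\Lambda$ over all local controls converges to $\Gamma_0$ as $N\to\infty$.

*Proof.* By Theorem 5.2 it is enough to consider a sequence of local controls along which $\Lambda$ has a finite limit, and to show that the limit is at least $\Gamma_0$.

Let link $k$ post the price $c_k(m)$ when it has $m$ free circuits, and put $f_k(m)=\exp\{-(c_k(m)-c_k)/\sigma\}$. On a route with no full link, $x_r=\lambda_r\prod_{k\in r}f_k(m_k)$. By detailed balance the stationary distribution is proportional to

$$\prod_r\frac{(N\lambda_r)^{n_r}}{n_r!}\prod_k\phi_k(m_k),\qquad\phi_k(m)=\prod_{l=m+1}^{NC_k}f_k(l).$$

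The law of the vector $m$ is thus proportional to $P_N(m)\prod_k\phi_k(m_k)$. Here $P_N$ is the law of $NC-\sum_rX_ra_r$, and the $X_r$ are independent Poisson variables with means $N\lambda_r$.

Now $P_N$ is the $N$-fold convolution of a law on $\mathbb Z^K$ with mean zero and finite non-singular covariance. That law is strongly aperiodic, since it charges $C$ and every $C-e_k$. By the local central limit theorem [18, Section 7], $P_N(m)/P_N(0)\to1$ uniformly for $|m|=O(N^{1/3})$. Hence, conditional on a box $[0,T]^K$, the law of $u$ is within $o(1)$ in total variation of a product measure. The laws of $u$ are tight, because $E\,c\cdot u\le\Lambda$. Letting $T\to\infty$, we see that every limit law $\pi$ is a product measure. Pass to a subsequence along which the laws converge.

Fix $\delta>0$ and put $t_k=c_ku_k$. By (3.1) and the one-dimensional case of Lemma 3.1, there are regular functions $V_k$ with

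$$\sum_k\big\{t_k+S(c^k)V_k''(t_k)-\tfrac12Q(c^k)V_k'(t_k)^2\big\}\ge\Gamma_0-\delta\tag{6.1}$$

on $[0,\infty)^K$. Apply Lemma 2.3 to

$$V=\sum_k\Big\{V_k(t_k)-t_k\int V_k'\,d\pi\Big\}.$$

Since $\mathcal HV$ is continuous and bounded below, $\lim\Lambda\ge\int\mathcal HV\,d\pi$. Under $\pi$ the derivatives $\partial V/\partial t_k$ are independent with mean zero. Therefore

$$\int Q(\nabla V)\,d\pi=\sum_kQ(c^k)\,\mathrm{Var}_\pi(V_k')\le\sum_kQ(c^k)\int V_k'^2\,d\pi.$$

By (6.1), $\lim\Lambda\ge\Gamma_0-\delta$. ∎

**Corollary 6.2.** For each positive integer $L$, consider the networks of this section whose routes have at most $L$ links. The supremum over these networks of the limiting ratio of the least local loss to the optimal loss is exactly $L^{1/3}$.

*Proof.* By Theorems 3.3 and 6.1 the ratio is $\Gamma_0/\Gamma$, which is at most $L^{1/3}$ by Lemma 4.3.

For the converse take $L$ links, each with $C_k=M+1$, and let $\sigma=1$. One stream uses all the links and has $v_d=Me^L$. Each link also has a stream of its own, with $v_d=e$. The flow problem is solved by a flow $M$ on the long route and a flow 1 on each short route, with $c_k=1$. Thus $\Gamma_0=\zeta L\{2(M+1)\}^{1/3}$.

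Rescaling $y$ by $M^{1/3}$ in (4.1) gives

$$M^{-1/3}\,\Gamma=\inf_\psi\int\Big\{2(\mathbf 1\cdot\nabla\psi)^2+\frac2M|\nabla\psi|^2+(\mathbf 1\cdot y)\psi^2\Big\}\,dy,$$

where $\mathbf 1=(1,\dots,1)$. Let $s=\mathbf 1\cdot y/L$ and take $\psi$ proportional to $f(s)\,g(y-s\mathbf 1)$. Here $f\in C_c^\infty(0,\infty)$, and $g$ is smooth with support so close to the origin that $\psi$ is supported in the open orthant. Letting $M\to\infty$ and then optimizing over $f$, we find that

$$\limsup_{M\to\infty}M^{-1/3}\,\Gamma\le\inf_f\frac{\int(2f'^2+Lsf^2)\,ds}{\int f^2\,ds}=\zeta(2L^2)^{1/3}.$$

Hence $\Gamma_0/\Gamma\to L^{1/3}$ as $M\to\infty$. ∎

The example shows where the cost of decentralization arises. The $L$ links carry almost the same calls, and a central controller can keep their occupancies together and manage them as one link. Links that price separately fluctuate independently, and each must be held away from saturation on its own.
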